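\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\L}{\mathscr{L}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{Instability of the semi-implicit method for $p$-Laplacian learning with few labels}
\author{Claude}
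\date{Autonomous unpublished manuscript}

\begin{abstract}
The game-theoretic graph $p$-Laplacian is used in semi-supervised learning because, for $p$ larger than the dimension $d$, it does not degenerate when labels are scarce. The fastest solver that Flores, Calder and Lerman report for it, the semi-implicit method, inverts at each step the ordinary graph Laplacian, which does degenerate. We ask whether an ill-posed learning problem can precondition a well-posed one.

We first consider random $k$-nearest neighbor graphs on a sphere of dimension $d\geq 3$, with two antipodal labels and $n^{1-c}\leq k\ll n$. For every finite exponent in the well-posed range and every amount of damping, we prove that the linearized iteration is unstable, and we compute an unstable eigenvalue. For generic weights close to one, the iteration fails to converge from almost every initial guess. We also give unstable examples of maximum degree three for every $p>2$.

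We then find the exact stability threshold of the continuum iteration on an annulus. For $d\geq3$, damping can stabilize it for all sizes of the labeled ball if and only if $p\leq d$. For $p>d$, a properly weighted Laplacian restores local convergence, at a rate independent of that size.
\end{abstract}

\maketitle

\section{Introduction}

In graph-based semi-supervised learning, the data form a connected graph with vertex set $\X$, symmetric weights $w_{xy}\geq 0$ and degrees $d_x=\sum_y w_{xy}$. Labels $g$ are known on a small set $\mO\subset\X$ and have to be propagated to the other vertices. Two basic operators for this purpose are
\begin{align*}
\Delta_2^Gu(x)&=\sum_{y\in\X}w_{xy}(u(y)-u(x)),\\
\Delta^G_\infty u(x)&=\max_{y\in\X}w_{xy}(u(y)-u(x))+\min_{y\in\X}w_{xy}(u(y)-u(x)).
\end{align*}
For data of dimension $d\geq2$ with very few labels, the solution of $\Delta_2^Gu=0$ is nearly constant apart from spikes at the labels \cite{NSZ}. A remedy is to pass to a $p$-Laplacian with $p>d$ \cite{EA}. Its game-theoretic version is the problem
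\begin{equation}\label{eq:game}
\L^G_pu:=\frac{1}{p\,d_x}\Delta_2^Gu+\lambda'\Delta_\infty^Gu=0\ \text{ on }\X\setminus\mO,\qquad u=g\ \text{ on }\mO,
\end{equation}
where $\lambda'=\lambda(1-\frac2p)$ and $\lambda>0$ is a constant. This problem has a unique solution $u_*$. When $\lambda$ is calibrated to the weights, Calder \cite{Calder} proved that it has a nondegenerate continuum limit with finitely many labels for $p>d$.

Flores, Calder and Lerman \cite{FCL} compared several solvers for \eqref{eq:game}. The fastest was the \emph{semi-implicit method} $u^{j+1}=\Phi(u^j)$, defined on functions equal to $g$ on $\mO$ by
\begin{equation}\label{eq:semi}
-\frac{\theta(x)}{2d_x}\Delta_2^G(u^{j+1}-u^j)=\L^G_pu^j\quad\text{on }\X\setminus\mO.
\end{equation}
Every step uses the same symmetric matrix, and a larger $\theta>0$ means stronger damping. The method is due to Oberman \cite{Oberman}, who adapted an idea of Smereka \cite{Smereka}. Oberman observed iteration counts independent of the size of the grid, and proved contraction for a constant coefficient model problem. In \cite{FCL}, where $\lambda=1$ in computations, experiments and a heuristic argument suggest that $\Phi$ is a contraction when
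\begin{equation}\label{eq:theta}
\theta(x)\geq \tfrac2p+d_x\left(1-\tfrac2p\right).
\end{equation}
To our knowledge, neither a convergence proof nor a counterexample has appeared. The available convergence theorems concern explicit monotone iterations \cite{FCL,LS}, or reweighting methods for the variational $p$-Laplacian, in which the matrix changes from step to step \cite{Livne,Storn}.

There is a reason to doubt \eqref{eq:semi} that is specific to learning. We solve \eqref{eq:game} because $\Delta_2^G$ ignores isolated labels, and yet every correction in \eqref{eq:semi} is computed by inverting $\Delta_2^G$. \emph{Can an operator that does not see the labels precondition one that does?} One might expect that the only cost is slow convergence, and that enough damping makes the method safe. We show that the mismatch creates an instability which damping does not remove.

The mechanism is as follows. An error mode that \eqref{eq:semi} multiplies by $\mu$ solves the linearization of \eqref{eq:game} with the coefficient $\frac1p$ replaced by $\frac1p+\frac\theta2(\mu-1)$. Thus $\mu>1$ corresponds to a lower exponent. If $p>d$, some $\mu>1$ corresponds to the exponent $d$, at which the two radial solutions $1$ and $|x|^\alpha$ merge. Giving $\mu$ a small imaginary part makes $\alpha$ imaginary. Then $|x|^\alpha-1$ can vanish both at the scale of a label and at the scale of the data set, and so it is a growing mode.

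This picture has two precedents in other settings. Manteuffel and Parter \cite{MP} showed that uniform preconditioning of one elliptic operator by another requires matching boundary conditions. Sandstede and Scheel \cite{SS} showed that eigenvalues on long intervals accumulate where two spatial exponents have equal real parts.

\subsection{Main results and contributions}

\subsubsection{Instability on $k$-NN graphs}
Our main result, Theorem \ref{thm:main}, concerns random $k$-nearest neighbor ($k$-NN) graphs on a sphere with one label per class. For every finite exponent in the well-posed range, $\Phi$ is not a contraction in any norm, however strong the damping. For generic weights near one, the iterates fail to converge from almost every initial guess. The weights and the labels in this theorem are special, but the graph and the nonlinear iteration are the actual discrete ones.

\subsubsection{Graphs of bounded degree}
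In Section \ref{sec:trees} we give, for every $p>2$, an unweighted tree of maximum degree three on which the method is unstable for all dampings that depend only on the degree. With equality in \eqref{eq:theta} and $p\geq10$, a tree with $424$ vertices suffices.

\subsubsection{The threshold and a remedy}
In Section \ref{sec:continuum} we determine exactly when the continuum iteration on an annulus can be stabilized. We allow the singular weights of Calder and Slep\v cev \cite{CS} in the preconditioner. Borderline cases aside, the method is stable for arbitrarily small labeled balls precisely when the equation and the preconditioner are both well-posed or both ill-posed. We also prove a logarithmic lower bound on the number of steps of the unweighted method that requires no symmetry.

\section{Instability on k-nearest neighbor graphs}\label{sec:knn}

We state the main theorem in Section \ref{sec:construction}. We then find the unstable mode for a nonlocal operator (Sections \ref{sec:nonlocal} and \ref{sec:eigen}), locate the maxima and minima in $\Delta^G_\infty u_*$ (Section \ref{sec:solution}), and transfer the mode to the graph (Section \ref{sec:proof}).

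\subsection{Graph construction}\label{sec:construction}

Fix $d\geq3$, $2<p<\infty$ and $\lambda>0$. Let $\X$ consist of $n$ independent uniform points on a round $d$-dimensional sphere $\M$, together with the north and south poles $o_+,o_-$. The labels are $\mO=\{o_+,o_-\}$ and $g(o_\pm)=\pm1$. We write $x\sim y$ if either vertex is among the $k$ nearest neighbors of the other. Symmetric weights are \emph{admissible} if $w_{xy}\in[1-\frac1n,1]$ for $x\sim y$ and $w_{xy}=0$ otherwise. This includes the unweighted graph.

By Taylor expansion, $\L_p^G$ is then consistent with a multiple of $\Delta+(q-2)\Delta_\infty$, where
\[q=2+2(d+2)\lambda(p-2).\]
So the well-posed range is $q>d$. We have $q=p$ for the calibrated value $\lambda=\frac1{2(d+2)}$. For $\lambda=1$, we have $q>d$ in every dimension once $p\geq\frac52$.

We consider the dampings
\begin{equation}\label{eq:damping}
\theta(x)=\theta_0+\theta_1d_x,\qquad \theta_0,\theta_1\geq0,\qquad \bar\theta:=\theta_0+\theta_1k>0.
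\end{equation}
These include all positive constants and all positive multiples of the right side of \eqref{eq:theta}.

A \emph{strategy} $\sigma$ assigns vertices $y_+(x)$ and $y_-(x)$ to each unlabeled $x$. Replacing $\Delta^G_\infty$ in \eqref{eq:semi} by
\[\Delta_\sigma v(x)=\sum_{\pm}w_{xy_\pm(x)}\big(v(y_\pm(x))-v(x)\big)\]
gives an affine map $\Phi_\sigma$, whose linear part we call $J_\sigma$. The strategy is \emph{optimal} if $y_+(x)$ and $y_-(x)$ attain the maximum and the minimum in $\Delta_\infty^Gu_*(x)$ for every unlabeled $x$. The map $\Phi$ is continuous and piecewise affine, and its pieces near $u_*$ are of the form $\Phi_\sigma$ with $\sigma$ optimal.

\begin{theorem}[Instability on $k$-NN graphs]\label{thm:main}
Assume $q>d$. There exist $C,c,c_0,c_1>0$, depending only on $d$ and $q$, such that for $n^{1-c_0}\leq k\leq c_1n$ the following hold with probability at least $1-Cn\exp(-cn^{1/6})$.
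\begin{enumerate}
\item[(i)] For all admissible weights, all dampings \eqref{eq:damping} and all optimal $\sigma$, the matrix $J_\sigma$ has an eigenvalue
\begin{equation}\label{eq:mu}
\mu=1+\frac{2}{p\bar\theta}\left(\frac{q-d}{d-2}+O\Big(\frac1{\log(n/k)}\Big)\right),\qquad \Re\mu>1.
\end{equation}
In particular, $\Phi$ is not a contraction in any norm on any neighborhood of $u_*$.
\item[(ii)] Fix a damping with $(\theta_0,\theta_1)\notin\{(\frac2p,0),(\frac2p,2\lambda')\}$. For Lebesgue almost every choice of admissible weights, the initial guesses for which \eqref{eq:semi} converges lie in a countable union of proper affine subspaces.
\end{enumerate}
\end{theorem}

\begin{remark}
Equality in \eqref{eq:theta}, with $\lambda=1$, is the case $(\theta_0,\theta_1)=(\frac2p,\lambda')$, to which both parts apply. Generic weights serve only to exclude ties in $\Delta^G_\infty u_*$ and singular pieces of $\Phi$. For weights exactly equal to one we prove only (i).
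\end{remark}

\subsection*{Notation}
We scale $\M$ so that a geodesic ball $B(x,1)$ has the fraction $k/n$ of its volume. The constants $C,c>0$ depend only on $d,q$ and may change from line to line.
\begin{itemize}
\item[$\eps,N$:] The radius of $\M$ is $1/\eps$, and $N=\pi/\eps\asymp(n/k)^{1/d}$. Taking $c_1$ small makes $N$ large.
\item[$r,\vartheta$:] Polar coordinates about $o_+$, with $r\in(0,N)$ and $\vartheta\in\mathbb S^{d-1}$.
\item[$s,m$:] $s(r)=\eps^{-1}\sin\eps r$, so that the metric is $dr^2+s^2d\vartheta^2$, and $m=1+s$.
\item[$z_p,z_c$:] $z_p=\frac1{2p\lambda'}=\frac{d+2}{q-2}$ and $z_c=\frac{d+2}{d-2}$. Thus $q>d$ means $z_p<z_c$.
\end{itemize}

\subsection{The nonlocal operators}\label{sec:nonlocal}

Let $Qv(x)$ be the average of $v$ over $B(x,1)$, and set
\[Sv(r,\vartheta)=\tfrac12\big(v(r-1,\vartheta)+v(r+1,\vartheta)\big),\qquad M_z=(I-S)+z(I-Q),\]
with the convention that $v=0$ for $r\notin(0,N)$. Up to a constant factor, $M_{z_p}$ is the linearization, at a monotone radial function, of the mean value equation for tug-of-war with noise \cite{MPR}. The labels enter only through $S$.

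Unmarked integrals are taken with respect to $dr\,d\vartheta$, where $d\vartheta$ has mass one, and $X$ denotes the corresponding complex $L^2$ space. For $\Re z>0$ the series
\[R_z=(1+z-S)^{-1}=\sum_{i\geq0}(1+z)^{-i-1}S^i\]
converges on $X$ and on bounded functions. Since $Q$ has a bounded kernel, it is compact on $X$, and so $M_z$ is Fredholm of index zero. We have
\begin{equation}\label{eq:Q}
\|Qv\|_\infty\leq N^C\|v\|_X,\qquad \|Qv\|_{\Lip}\leq C\|v\|_\infty,\qquad Q\psi(r)\leq C\int_{r-1}^{r+1}\psi\,dr',
\end{equation}
where the Lipschitz norm includes the supremum and $\psi\geq0$ is radial. The last bound holds because a level set of $r$ meets a unit ball in area at most $C$.

Put $\kappa=\frac1{2(d+2)}$. In normal coordinates at $x$ we have $r(y)-r(x)=y_1+\frac{s'}{2s}|y_\perp|^2+O(s^{-2})$ when $s\geq3$, and the volume density is $1+O(s^{-2})$. Hence the first two moments of $r(y)-r(x)$ over $B(x,1)$ are $\kappa(d-1)s'/s+O(s^{-2})$ and $2\kappa+O(s^{-1})$. The transposes with respect to $dr\,d\vartheta$ are $S^\top=S$ and $Q^\top v=s^{d-1}Q(s^{1-d}v)$. Taylor's formula and $|s^{(i)}|\leq s^{1-i}$ now give, for radial $\psi$ and $s\geq3$,
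\begin{align}
-M_z\psi&=a_zs^{-1}(s\psi')'+b_zs^{-1}s'\psi'+O(s^{-3}|\psi|_3),\label{eq:E1}\\
-M_z^\top(s\psi)&=a_z(s\psi')'-b_z(s'\psi)'+O(s^{-2}|\psi|_3).\label{eq:E2}
\end{align}
Here $z$ is bounded, $|\psi|_3=\max_{i\leq3}\sup_{[r-1,r+1]}s^i|\psi^{(i)}|$, and
\[a_z=\tfrac12+z\kappa,\qquad b_z=z\kappa(d-2)-\tfrac12.\]
Note that $b_{z_c}=0$. We write $a=a_{z_c}$.

\subsection{An eigenvalue near the critical exponent}\label{sec:eigen}

Set $T=\log\cot(\eps/2)=\log N+O(1)$, and define $z(\zeta)=z_c+O(|\zeta|/T)$ by $b_{z(\zeta)}=a\zeta/T$. Let $\mathbb D$ be the closed disc $\{z(\zeta):|\zeta-2\pi i|\leq1\}$, and let $K_z=zQR_z$ act on $C(\M)$.

\begin{proposition}\label{prop:eigen}
For large $N$ we have $\|(I-K_z)^{-1}\|\leq N^C$ for all $z\in\partial\mathbb D$, and $K_z$ has a nonzero fixed point for some $z\in\mathbb D$.
\end{proposition}

The proof uses the logarithmic coordinate $\tau=T^{-1}\log\tan(\eps r/2)$. It maps $[1,N-1]$ onto $[-1,1]$, and
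\[dr=Ts\,d\tau,\qquad s'=-\tanh(T\tau),\qquad s\asymp e^{T(1-|\tau|)}.\]
In this coordinate $M_{z(\zeta)}$ will converge to a multiple of
\[A_\zeta V=-V''+\zeta\operatorname{sgn}(\tau)V',\qquad A_\zeta:H^1_0(-1,1)\to H^{-1}(-1,1).\]
This operator is Fredholm of index zero. An element of its kernel has $V'$ proportional to $e^{\zeta|\tau|}$ and of mean zero. So the kernel is nontrivial exactly when $\zeta\in2\pi i\Z\setminus\{0\}$.

Let $\Gamma v(x)$ be the average of $|v(y)-v(x)|^2$ over $y\in B(x,1)$, and define
\[\cD(v)=\int m\,\Gamma v,\quad \cW(v)=\int\frac{|v|^2}{m^2},\quad \cN(v)=\frac1{T^2}\int\frac{|v|^2}{m},\quad \cF(f)=T^2\int m^3|f|^2.\]
We need an energy estimate and a compactness lemma.

\begin{lemma}\label{lem:garding}
For large $N$, $z\in\mathbb D$ and $v\in X$ we have $\cD(v)\leq C\big(\cW(v)+\cN(v)+\cF(M_zv)\big)$.
\end{lemma}
\begin{proof}
Pointwise, $2\Re(\bar v M_{z_c}v)\geq z_c\Gamma v+M_{z_c}|v|^2$. Applying \eqref{eq:E2} to $\psi=1$ and $\psi=1/s$ gives $|M_{z_c}^\top m|\leq Cm^{-2}$ for $s\geq3$. The same bound holds near the poles, because $s^{1-d}$ is locally integrable on $\M$. Therefore
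\begin{equation}\label{eq:coercive}
2\Re\int m\bar vM_{z_c}v\geq z_c\cD-C\cW.
\end{equation}
Let $\omega=m^{2-d}$. The volume measure is a multiple of $s^{d-1}dr\,d\vartheta$, and $Q$ is symmetric for it. For $\dist(x,y)\leq1$ we have
\[|\omega(x)v(x)-\omega(y)v(y)|\leq C\omega(x)\big(|v(x)-v(y)|+|v(x)|/m(x)\big).\]
Symmetrizing in $x$ and $y$ thus bounds $|\int\omega s^{d-1}\bar v(I-Q)v|$ by $C\cD+C\int|v|\sqrt{\Gamma v}$. Since $|m-\omega s^{d-1}|\leq C$ and $|(I-Q)v|\leq\sqrt{\Gamma v}$, we obtain
\[\Big|\int m\bar v(I-Q)v\Big|\leq C\cD+CT\sqrt{\cD\cN}.\]
Now insert $M_{z_c}=M_z-(z-z_c)(I-Q)$ in \eqref{eq:coercive}. This gives
\[z_c\cD\leq C\big(\cW+\sqrt{\cN\cF}+T^{-1}\cD+\sqrt{\cD\cN}\big),\]
and the claim follows from Young's inequality.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $N\to\infty$ along a sequence, let $\zeta_N\to\zeta$, and let $f_N=M_{z(\zeta_N)}v_N$. Assume $\cD(v_N)+\cW(v_N)+\cF(f_N)$ is bounded. Then $\cW(v_N)\to0$. Moreover, along a subsequence there is $V\in H^1_0(-1,1)$ such that $\limsup\cN(v_N)\leq C\|V\|_{L^2}^2$ and
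\begin{equation}\label{eq:limit}
\int f_N\sqrt T\,s\,\Psi(\tau)\longrightarrow a\langle A_\zeta V,\Psi\rangle\qquad\text{for all }\Psi\in C_c^\infty(-1,1).
\end{equation}
\end{lemma}
\begin{proof}
We write $v=v_N$ and $[v](r)=\|v(r,\cdot)\|_{L^2(d\vartheta)}$. Constants may depend on the assumed bound and on $\Psi$.

1. Let $\hat v$ be the average of $v$ against a smooth radial probability kernel supported in $B(x,1)$. Then $|\hat v-v|^2+|\nabla\hat v|^2\leq C\,\Gamma v$, so
\[\int m|v-\hat v|^2+\int_{-1}^1\!\int_{\mathbb S^{d-1}}\big(T^{-1}|\partial_\tau\hat v|^2+T|\nabla_\vartheta\hat v|^2\big)\,d\vartheta\,d\tau\leq C.\]
The bound on $\cW$ gives $|\hat v|\leq C$ at $\tau=\pm1$. By Cauchy--Schwarz, $[\hat v]^2\leq C(1+T(1-|\tau|))$. It follows that
\begin{equation}\label{eq:growth}
\int_{r-1}^{r+1}[v]^2\,dr'\leq C\log(1+m(r)).
\end{equation}
The functions $V_N(\tau)=T^{-1/2}\int_{\mathbb S^{d-1}}\hat v\,d\vartheta$ are bounded in $H^1(-1,1)$, and $V_N(\pm1)\to0$. A subsequence converges weakly in $H^1$ and uniformly to some $V\in H^1_0$. The Poincar\'e inequality on $\mathbb S^{d-1}$ gives $\cN(v)\leq C\|V_N\|^2_{L^2}+CT^{-2}$.

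2. The left side of \eqref{eq:limit} equals $\int vM_z^\top(\sqrt Ts\Psi)$, where $z=z(\zeta_N)$. By \eqref{eq:E2},
\[M_z^\top(\sqrt Ts\Psi)=-T^{-1/2}\frac{d}{dr}\big(a_z\Psi'(\tau)+a\zeta_N\tanh(T\tau)\Psi(\tau)\big)+O(\sqrt Ts^{-2}).\]
This function is $O(\sqrt T/s)$ and is supported where $s\geq N^c$. Hence replacing $v$ by $\hat v$ and dropping the error term costs $O(TN^{-c})$. After an integration by parts, what remains is
\[\int_{-1}^1V_N'\big(a_z\Psi'+a\zeta_N\tanh(T\tau)\Psi\big)\,d\tau,\]
which converges to $a\langle A_\zeta V,\Psi\rangle$.

3. It remains to show that $\cW(v)\to0$. We have $\|M_{z_c}v\|_X\leq\|f_N\|_X+CT^{-1}\sqrt{\cD}\leq C/T$. Split $v=v_1+v_2$, where
\[v_1=R_{z_c}M_{z_c}v,\qquad v_2=z_cR_{z_c}Qv.\]
Then $\|v_1\|_X\leq C/T$. The function $v_2$ is defined at every point and satisfies $(1+z_c)v_2=Sv_2+z_cQv_2+z_cQv_1$. Since $Q$ commutes with the rotations fixing the poles, Minkowski's inequality gives $[Qv]\leq Q[v]$, and likewise $[Sv]\leq S[v]$. So \eqref{eq:Q} and \eqref{eq:growth} yield
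\[[v_2]\leq C\sqrt{\log(1+m)},\qquad [v_2]\leq\frac{S+z_cQ}{1+z_c}[v_2]+\frac CT.\]

For fixed $r>0$ let $Y(r)=\limsup_N[v_2](r)$. The kernel of $Q$ on radial functions converges in total variation to its Euclidean counterpart. By Fatou's lemma, $Y$ is subharmonic for the Markov chain on $(0,\infty)$ with the Euclidean kernel $(S+z_cQ)/(1+z_c)$, killed on leaving $(0,\infty)$.

The expansion \eqref{eq:E1} also holds in Euclidean space, with $s=r$. It shows that $H=(\log r)^{3/4}$ is superharmonic for this chain when $r$ exceeds some $r_0\geq 3$. So the chain started at $r$ leaves $(r_0,r_1)$ through the top with probability at most $H(r)/H(r_1)$. As $Y=o(H)$, optional stopping and $r_1\to\infty$ give $Y\leq Y_0:=\sup_{(0,r_0]}Y$ everywhere. From $(0,r_0]$ the chain is killed within $\lceil r_0\rceil$ steps with probability at least $c$. Thus $Y_0\leq(1-c)Y_0$, and $Y=0$.

The same argument applies at the south pole. Since $m^{-2}\log(1+m)$ is integrable, dominated convergence gives $\cW(v_2)\to0$.
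\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eigen}]
We claim that for large $N$ and $z\in\partial\mathbb D$,
\begin{equation}\label{eq:apriori}
\cD(v)+\cW(v)\leq C\cF(M_zv).
\end{equation}
If not, there is a sequence with $\cD+\cW=1$, $\cF\to0$ and $\zeta_N\to\zeta$, where $|\zeta-2\pi i|=1$. The left side of \eqref{eq:limit} is $O(\sqrt\cF)$, so $A_\zeta V=0$ and $V=0$. Lemma \ref{lem:compact} gives $\cW,\cN\to0$, and then Lemma \ref{lem:garding} gives $\cD\to0$. This is a contradiction.

Hence $M_z$ is invertible on $X$ for $z\in\partial\mathbb D$, with inverse of norm at most $N^C$. Since $I-K_z=M_zR_z$, we have $(I-K_z)^{-1}=I+zQM_z^{-1}$. The first assertion now follows from \eqref{eq:Q}.

Suppose that $M_z$ is invertible on all of $\mathbb D$ along a sequence $N\to\infty$. By the maximum modulus principle for $z\mapsto M_z^{-1}$, estimate \eqref{eq:apriori} then holds at $z(2\pi i)$. Given $F\in C_c^\infty(-1,1)$, let $f_N=T^{-3/2}s^{-2}F(\tau)$. Then $\cF(f_N)$ is bounded, and the left side of \eqref{eq:limit} equals $\int_{-1}^1F\Psi\,d\tau$. Lemma \ref{lem:compact} produces $V$ with $aA_{2\pi i}V=F$. So $A_{2\pi i}$ has dense range, which is impossible for an operator of index zero with nontrivial kernel. Therefore $M_zv=0$ for some $z\in\mathbb D$ and $v\neq0$, and $zQv$ is a nonzero fixed point of $K_z$.
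\end{proof}

\subsection{The solution and its optimal strategies}\label{sec:solution}

Let $h=n^{-1/(3d+6)}$ and assume $c_0\leq\frac12$. Partition $\M$ into the Voronoi cells of a maximal $h/2$-separated set. These cells have diameter at most $h$ and volume comparable to $h^d$. Since $kh^{d+2}\geq n^{1/6}$, Chernoff's bound shows that every cell contains $1+O(h)$ times its expected number of vertices, with the probability stated in Theorem \ref{thm:main}. From now on we work on this event, with $n$ large.

Counting cells gives $d_x=k(1+O(h))$ and, for $x\neq y$,
\[\dist(x,y)\leq1-Ch\ \implies\ x\sim y\ \implies\ \dist(x,y)\leq1+Ch.\]
Let $Q_nv(x)$ be the unweighted average of $v$ over the neighbors of $x$. Let $\tilde v$ be the function on $\M$ that equals, on each cell, the average of $v$ over the vertices in that cell. The same count gives
\begin{equation}\label{eq:Qn}
Q_nv=Q\tilde v+O(h\|v\|_\infty)\quad\text{on }\X.
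\end{equation}

We call a quantity \emph{negligible} if it is at most $N^Cn^{-c}$. This property is preserved by square roots and by multiplication by $N$ or $\log n$. Only finitely many such quantities occur below. Since $N\leq Cn^{c_0/d}$, we can choose $c_0$ at the end so that all of them tend to zero.

\begin{lemma}\label{lem:profile}
There are a negligible $\eta$ and a nonincreasing $U:\R\to[-1,1]$, equal to $1$ on $(-\infty,0]$ and to $-1$ on $[N,\infty)$, such that
\begin{gather}
U(r)-U(r')\geq N^{-C}(r'-r)\quad\text{for }0\leq r\leq r'\leq N,\label{eq:slope}\\
U(r(x)+\eta)-\eta\leq u_*(x)\leq U(r(x)-\eta)+\eta\quad\text{for }x\in\X.\label{eq:sandwich}
\end{gather}
\end{lemma}
\begin{proof}
1. Consider the Markov chain on $\R$ with kernel $P=(S+z_pQ)/(1+z_p)$ on $(0,N)$, stopped on leaving $(0,N)$. In this proof $S$ uses the actual values of a function outside $(0,N)$. The steps have size at most one, and equal $-1$ with probability at least $c$. Their mean is at most $C/(r+2)$. For $r\leq3N/4$ this follows from the moment formula in Section \ref{sec:nonlocal}, and for larger $r$ it holds because $r$ is superharmonic on the southern hemisphere. For the convex function $\varphi=(r+2)^{-K}$, with $K$ a large constant, we conclude that
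\begin{equation}\label{eq:barrier}
P\varphi-\varphi\geq\big(cK(K+1)-CK\big)(r+2)^{-K-2}\geq N^{-C}\quad\text{on }(0,N).
\end{equation}
So the expected exit time is at most $N^C$.

Let $\mathcal U$ be the class of nonincreasing functions equal to $1$ on $(-\infty,0]$ and to $-1$ on $[N,\infty)$. For $W\in\mathcal U$, the iterates $P^jW$ converge to a limit $U=PU$ that does not depend on $W$. The error is at most $1/n$ for $j=\lceil N^C\log n\rceil$. By symmetry, $U(N-r)=-U(r)$.

2. Let $x,x'$ lie on one meridian, with radii $r<r'$, and let $y\mapsto y^*$ be the reflection exchanging them. Then
\begin{equation}\label{eq:reflect}
QW(r)-QW(r')=\frac1{|B(x,1)|}\int_{B(x,1)\setminus B(x',1)}\big(W(r(y))-W(r(y^*))\big)\,dy.
\end{equation}
Here $r(y)\leq r(y^*)$, because $y$ and $o_+$ lie on the same side of the mirror. Thus $P$ preserves $\mathcal U$, and $U\in\mathcal U$.

Start the chain at $r$ and stop it on leaving $(0,r]$. By \eqref{eq:barrier}, the expected final value of $\varphi$ is at least $\varphi(r)+N^{-C}$. So the chain exits at the bottom with probability at least $N^{-C}$, and
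\[U(r)-U(r+1)\geq N^{-C}(1-U(r+1)).\]
Since $U\leq0$ on $[N/2,\infty)$, this and the symmetry give $U(r)-U(r+1)\geq N^{-C}$ for all $r\in[0,N-1]$.

Now let $1\leq r<r'\leq N-1$ with $r'-r$ small. In \eqref{eq:reflect}, the points within $\frac14$ of the northernmost point of $B(x,1)$ fill a volume at least $c(r'-r)$. They satisfy $r(y)\leq r-\frac12$ and $r(y^*)\geq r+\frac12$. As $U=PU$, this proves \eqref{eq:slope} on $[1,N-1]$. The term $SU$ in $U=PU$ extends it to the two remaining unit intervals.

3. The maximum principle gives $|u_*|\leq1$. At an unlabeled vertex $x$, equation \eqref{eq:game} reads
\begin{equation}\label{eq:dpp}
(1+z_p)u_*(x)=\tfrac12(\max u_*+\min u_*)+z_pQ_nu_*(x)+O(1/n),
\end{equation}
with extrema over $x$ and its neighbors. Suppose $u_*\leq W(r-\ell)+e$ on $\X$, where $W\in\mathcal U$ and $\ell,e\geq0$. Put $r'=r(x)-\ell-Ch$. Then $\max u_*\leq W(r'-1)+e$. Either $o_-\sim x$, or $x$ has a neighbor with radius at least $r(x)+1-Ch$. In both cases $\min u_*\leq W(r'+1)+e$. Finally, $W$ has total variation two, so \eqref{eq:Q} and \eqref{eq:Qn} give $Q_nu_*(x)\leq QW(r(x))+e+C(\ell+h)$. Since $QW$ is nonincreasing,
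\[u_*\leq PW(r-\ell-Ch)+e+C(\ell+h)\quad\text{on }\X.\]
(This is trivial at the labels and where $r'\leq0$.) Start with $\ell=e=0$ and $W=1$ on $(-\infty,N)$. After $j=\lceil N^C\log n\rceil$ steps we have $\ell\leq Cjh$ and $e\leq Cj^2h$, which are negligible. This proves the upper bound in \eqref{eq:sandwich}, and the lower bound is symmetric.
\end{proof}

\begin{lemma}\label{lem:strategy}
For every optimal strategy, $y_+(x)$ and $y_-(x)$ are neighbors of $x$. Moreover, there is a negligible $\eta\geq h$ with the following property. Let $x=(r,\vartheta)$ be unlabeled, with $r$ at distance more than $\eta$ from $\{0,1,N-1,N\}$. If $r<1$, then $y_+(x)=o_+$. If $r>1$, then $y_+(x)$ is an unlabeled vertex within $\eta$ of $(r-1,\vartheta)$. The symmetric statements hold for $y_-(x)$.
\end{lemma}
\begin{proof}
If the maximum or the minimum in $\Delta^G_\infty u_*(x)$ vanished, \eqref{eq:game} would force $u_*$ to be constant on the neighbors of $x$. Lemma \ref{lem:profile} excludes this, so $y_\pm(x)\sim x$.

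A fixed fraction of the neighbors of any vertex have radius in $[\frac12,N-\frac12]$. Lemma \ref{lem:profile} and \eqref{eq:dpp} therefore give $|u_*|\leq1-N^{-C}$ on $\X\setminus\mO$. Hence $y_+(x)=o_+$ whenever $o_+\sim x$.

Now let $r>1+Ch$, so that $o_+\not\sim x$, and write $y=y_+(x)$. Some neighbor of $x$ has radius at most $r-1+Ch$, and $y$ maximizes $u_*$ among the neighbors up to $O(1/n)$. By \eqref{eq:slope} and \eqref{eq:sandwich}, $r(y)\leq r-1+\eta_1$ for a negligible $\eta_1\geq Ch$. So $D=\dist(x,y)$ satisfies $|D-1|\leq\eta_1$. If $\phi$ is the angle at $x$ between the directions to $o_+$ and to $y$, the spherical law of cosines gives
\[\sin(\eps r)\sin(\eps D)(1-\cos\phi)=\cos(\eps(r-D))-\cos(\eps r(y))\leq2\eps\eta_1.\]
When $N-r\geq\sqrt{\eta_1}$ we obtain $\phi^2\leq CN\sqrt{\eta_1}$, which is negligible.
\end{proof}

Fix an optimal strategy. On functions vanishing on $\mO$, define
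\[S_nv(x)=\tfrac12\big(v(y_+(x))+v(y_-(x))\big),\qquad R_{n,z}=(1+z-S_n)^{-1}.\]
We apply $R_{n,z}$ to a function on $\M$ by first restricting it to $\X\setminus\mO$.

\begin{lemma}\label{lem:transfer}
There is a negligible $\eta\geq h$ such that $|zQ_nR_{n,z}\varphi-K_z\varphi|\leq\eta\|\varphi\|_{\Lip}$ on $\X\setminus\mO$, for all $z\in\mathbb D$ and all Lipschitz $\varphi$ on $\M$.
\end{lemma}
\begin{proof}
Let $\|\varphi\|_{\Lip}=1$. Truncating the series for $R_z$ and $R_{n,z}$ after $L=\lceil C\log n\rceil$ terms costs $O(1/n)$. Let $\eta_0$ be the quantity in Lemma \ref{lem:strategy} and put $\ell=L\sqrt{\eta_0}$. Call a vertex \emph{good} if its radius is at distance more than $\ell$ from $\Sigma=\Z\cup(N+\Z)$.

Let $y$ be good and let $y'$ be any point of its cell. Follow the same sequence of at most $L$ moves north and south from both, using $y_\pm$ from $y$ and exact unit steps from $y'$. By induction with Lemma \ref{lem:strategy}, the two radii differ by at most $(L+1)\eta_0$ and stay at distance at least $\ell/2$ from $\Sigma$. In particular, one path reaches a label exactly when the other leaves $(0,N)$. Until then, the angular coordinate changes by at most $C\eta_0/\ell$ per step, so the paths stay a negligible distance apart. Hence $|R_{n,z}\varphi(y)-R_z\varphi(y')|$ is negligible.

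The cells containing a vertex that is not good fill a volume $O(\ell)$ of any unit ball. The claim now follows from \eqref{eq:Qn}.
\end{proof}

\subsection{Discrete instability}\label{sec:proof}

The first argument below is a quantitative form of collectively compact approximation \cite{Anselone}. All norms in it are supremum norms unless marked otherwise.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
On functions vanishing on $\mO$, let
\[M_{n,z}=-\frac12\Delta_\sigma-\Big(z_p+(z-z_p)\frac{\theta(x)}{\bar\theta}\Big)\frac1{d_x}\Delta_2^G.\]
Dividing \eqref{eq:semi} by $2\lambda'$ shows that $M_{n,z}$ is singular if and only if $1+\frac2{p\bar\theta}(\frac z{z_p}-1)$ is an eigenvalue of $J_\sigma$. Since $\frac{z_c}{z_p}-1=\frac{q-d}{d-2}$, it suffices to show that $M_{n,z}$ is singular for some $z\in\mathbb D$. Note that
\[M_{n,z}=(1+z)I-S_n-zQ_n+O(h).\]

Let $z\in\partial\mathbb D$ and $M_{n,z}v=f$. Put $\varphi=zQ\tilde v$, so that $\|\varphi\|_{\Lip}\leq C\|v\|$. By \eqref{eq:Qn},
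\begin{equation}\label{eq:v}
v=R_{n,z}\varphi+O(\|f\|+h\|v\|).
\end{equation}
Applying $zQ_n$ and Lemma \ref{lem:transfer} gives $|\varphi-K_z\varphi|\leq C(\|f\|+\eta\|v\|)$ on $\X\setminus\mO$. Both functions are $C\|v\|$-Lipschitz and every cell contains an unlabeled vertex, so this bound holds on all of $\M$. Proposition \ref{prop:eigen} and \eqref{eq:v} give $\|v\|\leq N^C(\|f\|+\eta\|v\|)$. Since $N^C\eta$ is negligible, $\|M_{n,z}^{-1}\|\leq N^C$ on $\partial\mathbb D$.

If $M_{n,z}$ were invertible throughout $\mathbb D$, this bound would hold on $\mathbb D$ by the maximum modulus principle. Take $z\in\mathbb D$ and $\varphi=K_z\varphi$ with $\|\varphi\|=1$, and set $v=R_{n,z}\varphi$. Then $\|\varphi\|_{\Lip}\leq C$, and Lemma \ref{lem:transfer} gives $zQ_nv=\varphi+O(\eta)$. So $\|v\|\geq c$ while $\|M_{n,z}v\|\leq C\eta$, a contradiction. This proves \eqref{eq:mu}.

Every neighborhood of $u_*$ contains an open set on which $\Phi=\Phi_\sigma$ for some optimal $\sigma$. As $|\mu|>1$, the map $\Phi$ is not a contraction there.
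\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix the graph and regard the edge weights as positive variables. A rational function of them that is not identically zero is nonzero almost everywhere, and there are finitely many strategies.

1. \emph{The optimal strategy is unique for almost all weights.} For a strategy $\sigma$, let $u$ solve \eqref{eq:game} with $\Delta_\sigma$ in place of $\Delta^G_\infty$. It is a rational function of the weights, $|u|\leq1$, and $u=u_*$ if $\sigma$ is optimal. By Lemma \ref{lem:strategy}, it suffices to show that
\begin{equation}\label{eq:tie}
w_{xy}(u(y)-u(x))-w_{xy'}(u(y')-u(x))\not\equiv0
\end{equation}
for distinct neighbors $y,y'$ of an unlabeled $x$.

Each cell contains at least three vertices, and vertices in equal or touching cells are adjacent. So the graph is $3$-connected. After deleting the edge $xy'$ and adding an edge $o_+o_-$ it is $2$-connected, and so it has a cycle through $xy$ and $o_+o_-$. This gives a simple path between the labels that uses $xy$ and avoids $xy'$. Give its edges weight one and let all other weights tend to zero. In any subsequential limit, $u$ at each interior vertex of the path is a strict convex combination of its two neighbors on the path. As the labels differ, no increment along the path vanishes. The first term of \eqref{eq:tie} thus has a nonzero limit, while the second tends to zero.

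2. \emph{The pieces of $\Phi$ are invertible for almost all weights.} In evaluating $\Delta^G_\infty$ we may take $y_\pm(x)=x$ when the corresponding extremum is zero. Then no neighbor is selected twice at the same $x$. The matrix $J_\sigma$ is singular exactly when
\[\Big(\frac{\theta_0}2-\frac1p\Big)\frac1{d_x}\Delta_2^G+\frac{\theta_1}2\Delta_2^G-\lambda'\Delta_\sigma\]
is singular. If $\theta_0\neq\frac2p$, scaling all weights to zero leaves only the invertible first term. If $\theta_0=\frac2p$, this is a directed Laplacian with coefficients $c_{xy}w_{xy}$, where $c_{xy}\in\{\frac{\theta_1}2,\frac{\theta_1}2-\lambda'\}$ is nonzero. By the matrix-tree theorem, its determinant is, up to sign, the sum of $\prod c_{xy}w_{xy}$ over the spanning forests rooted at $\mO$. Different forests give different monomials. In both cases the determinant is not identically zero.

3. For weights as in steps 1 and 2, $\Phi$ equals a single $\Phi_\sigma$ near $u_*$. A convergent orbit must tend to the unique fixed point $u_*$. By (i), it eventually lies in the proper affine subspace $u_*+\{v:J_\sigma^jv\to0\}$. Each iterated preimage of this subspace is contained in finitely many proper affine subspaces, by step 2.
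\end{proof}

\section{Graphs of bounded degree}\label{sec:trees}

Large degrees are not needed for the instability. Given positive integers $\ell_0,\dots,\ell_L$, form an unweighted tree as follows. A path with $\ell_0$ edges starts at the root. For $i<L$, two paths with $\ell_{i+1}$ edges start at the end of each path of generation $i$. Label the root $1$ and the leaves $-1$. We call $u_*$ \emph{unstable} if it has a neighborhood that is left by orbits starting arbitrarily close to $u_*$.

\begin{proposition}\label{prop:tree}
For every $2<p<\infty$ and $\lambda>0$ there is such a tree on which $u_*$ is unstable for every positive damping that depends only on the degree. If $\lambda=1$, $p\geq10$ and equality holds in \eqref{eq:theta}, then $u_*$ is unstable for the lengths $(1,1,1,52)$.
\end{proposition}
\begin{proof}
Let $v$ have increment $\rho^i$ along each edge of generation $i$, oriented away from the root. Let $\sigma$ select the parent and a child of each vertex. Then $\Delta_2^Gv=\Delta_\sigma v=0$ at vertices of degree two. At the branch point ending generation $i$, these quantities equal $\rho^i(2\rho-1)$ and $\rho^i(\rho-1)$. Put
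\[F(\rho)=\frac1p+3\lambda'\,\frac{\rho-1}{2\rho-1}.\]
This function has a zero $\rho_*\in(\frac12,1)$ and is negative on $(\frac12,\rho_*)$. The increments of $u_*$ are proportional to $\rho_*^i$, so $u_*$ strictly decreases with depth. Hence $\Phi=\Phi_\sigma$ on the functions of depth near $u_*$, and $\Phi$ preserves the functions of depth. Every root $\rho$ of $\sum_i\ell_i\rho^i$ gives an eigenvector $v$ vanishing on the labels, with eigenvalue $\mu=1-2F(\rho)/\theta$. Here $\theta$ is the damping at degree three.

Take a rational $\rho_0\in(\frac12,\rho_*)$ and integers $\ell_i$ proportional to $\rho_0^{-i}$. Then $\rho=\rho_0e^{2\pi i/(L+1)}$ is a root. For large $L$ we have $\Re F(\rho)<0$, so $\Re\mu>1$ for all $\theta>0$.

For the second claim, $1+\rho+\rho^2+52\rho^3=(1+4\rho)(1-3\rho+13\rho^2)$, and the nonreal roots satisfy $|2\rho-1|^2=\frac{11}{13}$. With $\theta=3-\frac4p$ we find $\mu=\frac{3p-6}{3p-4}(2\rho-1)^{-1}$. Thus $|\mu|^2\geq\frac{144}{143}$ for $p\geq10$.
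\end{proof}

\section{The continuum iteration}\label{sec:continuum}

We now model a label by a ball of radius $\delta$ in $\R^d$, and write $\Delta_\infty u=|\nabla u|^{-2}\nabla u\cdot\nabla^2u\nabla u$. For $2<p<\infty$ we consider the iteration
\begin{equation}\label{eq:cont}
-L_\gamma(u^{j+1}-u^j)=\omega\big(\Delta u^j+(p-2)\Delta_\infty u^j\big),\qquad L_\gamma u=|x|^\gamma\operatorname{div}(|x|^{-\gamma}\nabla u),
\end{equation}
with fixed Dirichlet data and $\omega>0$. The semi-implicit method is the case $\gamma=0$, $\omega=\frac2{p\theta}$. For $\gamma>d-2$, the operator $L_\gamma$ models the properly weighted Laplacian of \cite{CS} near a label. Set
\[\alpha=\frac{p-d}{p-1},\qquad\beta=\gamma+2-d.\]
The functions $|x|^\alpha$ and $|x|^\beta$ solve the $p$-Laplace equation and $L_\gamma u=0$, respectively. Each equation sees an isolated label exactly when its exponent is positive.

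\subsection{The stability threshold on an annulus}

Let $d\geq2$, and pose \eqref{eq:cont} on $\delta<|x|<1$ with the value $1$ on the inner sphere and $0$ on the outer one. In this section $T=\log(1/\delta)$. For radial functions we take $\Delta_\infty u=u_{rr}$ at critical points as well.

\begin{theorem}[Stability threshold]\label{thm:annulus}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\alpha\beta\leq-4\pi^2/T^2$, and start from the solution of $L_\gamma u^0=0$. For every $\omega>0$, the norms $\|u^j\|_\infty$ grow at least geometrically.
\item[(ii)] Let $\alpha\beta>-4\pi^2/T^2$. For all small $\omega>0$, the iteration converges linearly in $C^{2,1/2}$ from all initial guesses sufficiently close to the solution in that norm.
\item[(iii)] If $\alpha\beta>0$, then $\omega$ and a bound less than one on the asymptotic convergence factor can be chosen independently of $\delta$.
\end{enumerate}
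\end{theorem}
\begin{proof}
Let $t=\log(|x|/\delta)$ and $P=p-1$. The solution $u_*$ is radial and has no critical points. Since $\nabla u_*$ is an eigenvector of $\nabla^2u_*$, the linearization of $\Delta+(p-2)\Delta_\infty$ at $u_*$ is $A=\Delta+(p-2)\partial_r^2$. We have
\[r^2A=P(\partial_t^2-\alpha\partial_t)+\Delta_\vartheta,\qquad r^2L_\gamma=\partial_t^2-\beta\partial_t+\Delta_\vartheta.\]

On radial functions the iteration is affine. Let $\xi=2\pi/T$ and $\ell(v)=\int_0^Te^{-i\xi t}v'(t)\,dt$. If $v(0)=v(T)=0$, integration by parts gives $|\ell(v)|\leq2\pi\|v\|_\infty$ and
\[\int_0^T(1-e^{-i\xi t})(v''-\beta v')\,dt=(\beta-i\xi)\ell(v).\]
The errors $v^j=u^j-u_*$ therefore satisfy
\begin{equation}\label{eq:multiplier}
\ell(v^{j+1})=\Big(1-\omega P\,\frac{\alpha-i\xi}{\beta-i\xi}\Big)\ell(v^j),\qquad \ell(v^0)=\frac\alpha{\alpha-i\xi}-\frac\beta{\beta-i\xi}.
\end{equation}
The quotient $(\alpha-i\xi)/(\beta-i\xi)$ is nonzero, and its real part has the sign of $\alpha\beta+\xi^2$. Also $\ell(v^0)\neq0$ when $\alpha\neq\beta$. This proves (i).

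The iteration is a smooth map near $u_*$ in $C^{2,1/2}$, with derivative $I-\omega L_\gamma^{-1}A$. For complex $\nu\notin[1,P]$, a constant multiple of $A-\nu L_\gamma$ is strongly elliptic, so its Dirichlet problem is Fredholm of index zero. Such a $\nu$ is thus in the spectrum of $L_\gamma^{-1}A$ only if it is an eigenvalue. Projecting onto a spherical harmonic with eigenvalue $-\Lambda\leq0$ gives
\[(P-\nu)v''-(P\alpha-\nu\beta)v'-(1-\nu)\Lambda v=0,\qquad v(0)=v(T)=0.\]
A nonzero solution requires the characteristic roots to differ by $i\xi$, where $\xi$ is now a positive integer multiple of $2\pi/T$. This means $a_2\nu^2-2a_1\nu+a_0=0$, where
\[a_2=\beta^2+\xi^2+4\Lambda,\qquad a_1=P(\alpha\beta+\xi^2)+2p\Lambda,\qquad a_0=P^2(\alpha^2+\xi^2)+4P\Lambda.\]
In case (ii), all three coefficients are comparable to $1+\xi^2+\Lambda$. In case (iii), they are so uniformly in $\delta$. The spectrum therefore lies in a compact subset of $\{\Re\nu>0\}$, which is independent of $\delta$ in case (iii). For small $\omega$ the derivative has spectral radius less than one, uniformly in case (iii). Passing to an equivalent norm adapted to the derivative gives local convergence, with asymptotic factor at most that spectral radius.
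\end{proof}

\begin{remark}
For $\gamma=0$ and $d\geq3$, a convergent damping exists for every $\delta$ if and only if $p\leq d$. For $p>d$, any $\gamma>d-2$ gives case (iii). The resulting method still inverts one fixed operator in divergence form at every step.
\end{remark}

\begin{remark}
For $\gamma=0$, case (i) forces $\delta^d\leq\exp(-2\pi d/\sqrt{d-2})<2\cdot10^{-8}$. This suggests why the strongly damped experiments of \cite{FCL}, with at most $5\cdot10^5$ points, did not reveal the instability. Without damping it appears much earlier. For Oberman's planar iteration, with $d=2$, $\gamma=0$ and $\omega=2/p$, the multiplier in \eqref{eq:multiplier} has modulus $(1-\frac2p)\sqrt{1+T^2/\pi^2}$. That iteration diverges once $T>2\pi\sqrt{p-1}/(p-2)$, for instance when $p=10$ and $\delta=1/11$.
\end{remark}

\subsection{Arbitrary label positions}

Let $\Omega\subset\R^d$ be a smooth bounded domain with $d\geq3$. Remove balls $B(x_i,\delta)$ around finitely many points $x_i\in\Omega$ to obtain $\Omega_\delta$. Prescribe constants $g_i$ on these balls, not all zero, and the value $0$ on $\partial\Omega$. Run \eqref{eq:cont} with $\gamma=0$ and arbitrary step sizes $\omega_j>0$, starting from the harmonic extension $u^0$. At critical points, use any measurable convention with $|\Delta_\infty u|\leq|\nabla^2u|$.

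\begin{proposition}\label{prop:slow}
Let $p>d$ and $1<s<d/2$. There are $C,c>0$, independent of $\delta$ and of the step sizes, such that for small $\delta$
\[\|u^j\|_{W^{2,s}(\Omega_\delta)}\leq C\delta^{d/s-2}\exp\Big(C\sum_{i<j}\omega_i\Big),\qquad\|u_*\|_{L^s(\Omega_\delta)}\geq c.\]
In particular, with bounded step sizes, halving the initial $L^s$ error takes at least a constant times $\log(1/\delta)$ steps.
\end{proposition}
\begin{proof}
Let $\Delta v=f$ in $\Omega_\delta$ with $v=0$ on the boundary, and let $\rho$ be the distance to $\{x_i\}$. Then $|v|$ is bounded by the Newtonian potential $I_2|f|$. The Stein--Weiss inequality \cite{SW} states that $\||x|^{-2}I_2f\|_{L^s}\leq C\|f\|_{L^s}$ for $1<s<d/2$. Hence $\|\rho^{-2}v\|_{L^s}\leq C\|f\|_{L^s}$. We apply the local interior and boundary $W^{2,s}$ estimates, rescaled to dyadic annuli about the $x_i$ and unscaled elsewhere. Summing them gives $\|v\|_{W^{2,s}}\leq C\|f\|_{L^s}$ uniformly in $\delta$.

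It follows that $\|u^{j+1}\|_{W^{2,s}}\leq(1+C\omega_j)\|u^j\|_{W^{2,s}}$. Extending the labels by cutoff functions supported in the balls $B(x_i,2\delta)$ likewise gives $\|u^0\|_{W^{2,s}}\leq C\delta^{d/s-2}$.

On the other hand, comparison with a fixed test function bounds the $p$-Dirichlet energy of $u_*$. Extend $u_*$ by $g_i$ to each ball. By Morrey's inequality it is H\"older continuous uniformly in $\delta$, and $u_*(x_i)=g_i\neq0$ for some $i$. This gives the lower bound.
\end{proof}

\section{Conclusions}

The degeneracy of the graph Laplacian at low label rates carries over to its use as a preconditioner. On the random $k$-NN graphs of Theorem \ref{thm:main}, it makes the semi-implicit method unstable for every finite exponent in the well-posed range, whatever the amount of damping. On an annulus the threshold is exactly $p=d$, and a well-posed preconditioner removes the instability.

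We have proved the sharpness of the threshold and the success of the weighted preconditioner only in the continuum model. It would be useful to establish both on graphs, and to extend Theorem \ref{thm:main} to arbitrary label positions and to $k$ of order $\log n$. The main obstacle is to locate the optimal strategies without the help of a radial profile.

\end{document}
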